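# Reachability of Consensus and the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevalier, Hendrickx and Jungers proved that one can decide in polynomial time whether a finite set of stochastic matrices admits a switching sequence that drives every initial state to consensus. We give a short, self-contained proof of this theorem. Under independent random switching, the long-run expected disagreement between two agents obeys a maximum principle on the digraph of pairs. This observation replaces both the construction of a product with a positive column and the contraction estimate for that product. For $m$ matrices of size $n\times n$, the test can be run in $O(mn^3)$ operations.

## I. Introduction

In a consensus system, each of $n\ge 2$ agents holds a number and repeatedly replaces it by a weighted average of the numbers held in the group. One round of averaging is a multiplication by a *stochastic matrix*, that is, a nonnegative matrix $A$ with $A\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. When several communication patterns are available, the system can be controlled by selecting one at each round:

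$$x(t+1)=A_{\sigma(t)}\,x(t),\qquad x(0)=x_0. \tag{1}$$

A trajectory *converges to consensus* if it tends to a multiple of $\mathbf 1$.

**Problem 1.** Let $M=\{A_1,\dots,A_m\}$ be a set of $n\times n$ stochastic matrices. Can one choose $\sigma:\mathbb N\to\{1,\dots,m\}$ so that System (1) converges to consensus from every $x_0\in\mathbb R^n$?

The main result of Chevalier, Hendrickx and Jungers [3] is that Problem 1 is decidable in polynomial time. They show that the answer is positive exactly when $M$ is *column-primitive*, meaning that some product of matrices from $M$ has a positive column. They then characterize column-primitivity by a path condition in a digraph on pairs of agents, which they test in $O(mn^4)$ operations.

The substantial implication leads from the path condition to consensus. We prove it directly, with one inequality. The positive column comes afterwards, as a consequence of convergence.

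### A. Earlier Proofs through Automata

The proof in [3] associates a deterministic automaton with $M$, following [1]. It compares their products by extracting in-trees from a layered digraph, and then applies the classical pair criterion for synchronizing automata [2], [8]. Don and Zantema [6] obtain the same automaton by successive splittings.

The passage to deterministic automata can be avoided, because the classical pair-merging argument also works for complete nondeterministic automata, as shown by Imreh and Steinby [12]. Protasov and Voynov [16] gave a related polynomial-time test for entrywise positive products. The simplest earlier proof that we know of combines [12] with Propositions 1 and 2 of [3]. It has four steps:

1. Turn each path in the digraph of pairs into a product in which two prescribed rows are positive in a common column.
2. Combine such products by induction, enlarging the support of a column until it is full.
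3. Show that a stochastic matrix with a positive column contracts $\max_i x_i-\min_i x_i$ by a fixed factor.
4. Apply this contraction infinitely often, either by periodic repetition or by showing that the product recurs in a random sequence.

Our proof of this implication uses none of these steps, and it involves only one time step of System (1). In exchange, it uses expectation and independence. The gain concerns the theorem on consensus. For the combinatorial criterion alone, Steps 1 and 2 are already short, and they are constructive.

### B. Random Switching and Related Ideas

By *random switching* we mean that $\sigma(0),\sigma(1),\dots$ are independent and that $\sigma(t)=a$ with probability $p_a>0$. The probabilities $p_1,\dots,p_m$ are fixed but otherwise arbitrary.

Almost sure consensus in this model is known to be equivalent to a positive answer to Problem 1 [3]. It is also known to be equivalent to the almost sure eventual overlap of any two rows of the random product [5], [9]. In our proof, random switching is the means of solving the deterministic problem.

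The ingredients are classical. The weights in our inequality are the transition probabilities of two random walkers in a common environment, as in coupling arguments and in the duality for the voter model [11]. Linear bounds on the pairwise distances between agents were used in [13], [14] to prove consensus in convex metric spaces under connectivity assumptions. The maximum principle is the usual one for finite Markov chains [7]. Our contribution is the proof of the theorem of [3] obtained by combining these ideas, which we have not found in the literature.

### C. Outline

Section II recalls the digraph of pairs and the vocabulary of automata. Sections III and IV contain

- the equivalence of the path condition, almost sure consensus, reachability of consensus and column-primitivity, for finite sets of stochastic matrices (Theorem 2),
- an $O(mn^3)$ test, which also decides column-primitivity for finite sets of nonnegative matrices with no zero row (Theorem 3),
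- a short derivation, for the same sets, of the bound of [3] on the length of a shortest positive-column product (Theorem 4).

Theorems 2 and 3 together give the main result of [3]. Their proofs rely on no cited result.

## II. Classical Notions on Automata

We write $S=\{1,\dots,n\}$, and $\mathcal R_n$ for the set of nonnegative $n\times n$ matrices with no zero row. All sets of matrices are assumed nonempty.

**Definition 1 (Digraph of pairs).** For a finite set $M\subset\mathcal R_n$, the digraph $\mathcal F(M)$ has node set $S\times S$. It has an edge $(i,j)\to(k,l)$ whenever $A_{ik}A_{jl}>0$ for some $A\in M$. The nodes $(k,k)$ are called *diagonal*. We say that $M$ satisfies the *pair condition* if every node has a path, possibly of length zero, to a diagonal node.

In [3], the nodes $(i,j)$ and $(j,i)$ are identified. Exchanging the two coordinates maps edges to edges, so paths in that quotient lift to $\mathcal F(M)$, and the condition is the same in both versions.

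A *semi-automaton* on $n$ states is a set of $n\times n$ stochastic matrices with entries in $\{0,1\}$. It is *synchronizing* if it is column-primitive. The *length* of a product is its number of factors. The next two statements are used only for the numerical bounds in Theorem 4.

**Conjecture 1 (Černý [2]).** Every synchronizing semi-automaton on $n$ states has a positive-column product of length at most $(n-1)^2$.

**Theorem 1 (Pin [15], Frankl [10]).** *Every synchronizing semi-automaton on $n$ states has a positive-column product of length at most $(n^3-n)/6$.*

## III. From Pairs to Consensus

The idea is that, on average and in the long run, two agents disagree no more than the agents they listen to. A maximal disagreement therefore propagates along the edges of $\mathcal F(M)$. Under the pair condition, it ends up as the disagreement of an agent with itself.

**Theorem 2.** *For a finite set $M$ of $n\times n$ stochastic matrices, the following statements are equivalent.*

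*(a) $M$ satisfies the pair condition.*

*(b) For every $x_0$, System (1) with random switching converges to consensus with probability one.*

*(c) The answer to Problem 1 is positive.*

*(d) $M$ is column-primitive.*

*Proof.* **(a) ⇒ (b):** Fix $x_0$. Each new value is an average of previous values, so the intervals $I(t)=[\min_i x_i(t),\max_i x_i(t)]$ are nested. In particular, the numbers

$$d_{ij}=\limsup_{t\to\infty}\ \mathbb E\,|x_i(t)-x_j(t)|$$

are finite. Since the rows of a stochastic matrix $A$ sum to one, every vector $x$ satisfies

$$(Ax)_i-(Ax)_j=\sum_{k,l}A_{ik}A_{jl}\,(x_k-x_l).$$

Apply this to $A=A_{\sigma(t)}$ and $x=x(t)$, which are independent. Taking absolute values, expectations and upper limits gives

$$d_{ij}\ \le\ \sum_{k,l}\Big(\sum_{a=1}^m p_a\,(A_a)_{ik}(A_a)_{jl}\Big)\,d_{kl}. \tag{2}$$

The weights in parentheses sum to one, and they are positive exactly at the out-neighbors $(k,l)$ of $(i,j)$. Hence, if $d$ attains its maximum at a node, it also attains it at every out-neighbor of that node. By (a), it attains it at a diagonal node. But $d_{kk}=0$, so $d=0$.

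The length $L$ of $\bigcap_t I(t)$ is at most $\sum_{i,j}|x_i(t)-x_j(t)|$ for every $t$, so $\mathbb E L\le\sum_{i,j}d_{ij}=0$. With probability one, the intervals therefore shrink to a point, which is convergence to consensus.

**(b) ⇒ (c):** With probability one, $\sigma$ yields consensus from all the basis vectors $e_1,\dots,e_n$. By linearity, any such $\sigma$ yields consensus from every $x_0$.

**(c) ⇒ (d):** Take $\sigma$ as in Problem 1 and let $P(t)=A_{\sigma(t-1)}\cdots A_{\sigma(0)}$. Each column $P(t)e_k$ tends to some $y_k\mathbf 1$, and $\sum_k y_k=1$ because $P(t)\mathbf 1=\mathbf 1$. Some $y_k$ is thus positive, and so is the $k$th column of $P(t)$ for large $t$.

**(d) ⇒ (a):** Let $B_1\cdots B_r$, with $B_s\in M$, have a positive $k$th column, and let $i,j\in S$. Expanding the entries $(i,k)$ and $(j,k)$, we find indices $i=i_0,\dots,i_r=k$ and $j=j_0,\dots,j_r=k$ such that $(B_s)_{i_{s-1}i_s}(B_s)_{j_{s-1}j_s}>0$ for $s=1,\dots,r$. The nodes $(i_s,j_s)$ form a path from $(i,j)$ to $(k,k)$. ∎

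**Example 1.** Let $p_1=p_2=\frac12$ and

$$A_1=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}\frac12&\frac12&0\\0&1&0\\0&0&1\end{pmatrix}.$$

Neither matrix alone drives every state to consensus. Inequality (2) gives

$$\begin{aligned}
d_{23}&\le\tfrac12d_{31}+\tfrac12d_{23},\\
d_{31}&\le\tfrac12d_{12}+\tfrac14d_{31}+\tfrac14d_{32},\\
d_{12}&\le\tfrac12d_{23}+\tfrac14d_{12}+\tfrac14d_{22}.
\end{aligned}$$

Since $d$ is symmetric, a positive maximum would be attained on the path $(2,3)\to(3,1)\to(1,2)\to(2,2)$. It would then propagate to $d_{22}=0$, which is impossible. Almost every switching sequence therefore yields consensus.

**Example 2.** The absolute value in the definition of $d$ must be inside the expectation. Let $M$ consist of the two $2\times2$ permutation matrices, each with probability $\frac12$. Then $\mathbb E\,x(t)$ reaches consensus in one step, while $|x_1(t)-x_2(t)|$ is constant. So the test based on the mean matrix $\sum_a p_aA_a$, which is valid when all diagonal entries are positive [17], cannot replace the pair condition in general.

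## IV. Algorithm and Length of Products

We now turn the pair condition into an algorithm. Building and searching $\mathcal F(M)$ directly takes $O(mn^4)$ operations, which is the bound of [3]. We save a factor $n$ by moving the two coordinates of a pair one after the other. Chistikov and Rino [4] use this device to intersect nondeterministic automata. Testing whether an entry is zero counts as one operation.

**Theorem 3.** *A set $M=\{A_1,\dots,A_m\}\subset\mathcal R_n$ is column-primitive if and only if it satisfies the pair condition, and this can be decided in $O(mn^3)$ operations. In particular, Problem 1 can be decided in $O(mn^3)$ operations.*

*Proof.* Divide each row of each matrix by its sum. This makes the matrices stochastic, and it changes neither their zero patterns nor those of their products. The equivalence thus follows from Theorem 2.

For the test, form a digraph whose nodes are the pairs $(i,j)\in S\times S$ and the triples $(k,j,a)\in S\times S\times\{1,\dots,m\}$, with edges

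$$\begin{aligned}
(i,j)&\to(k,j,a)&&\text{if }(A_a)_{ik}>0,\\
(k,j,a)&\to(k,l)&&\text{if }(A_a)_{jl}>0.
\end{aligned}$$

Its paths alternate between pairs and triples. A path of length two leads from $(i,j)$ to $(k,l)$ exactly when $(i,j)\to(k,l)$ is an edge of $\mathcal F(M)$. The pair condition therefore holds if and only if a search along reversed edges, started from the set of diagonal nodes, visits every pair. There are $(m+1)n^2$ nodes and at most $2mn^3$ edges, so the construction and the search take $O(mn^3)$ operations. By Theorem 2, the same test decides Problem 1. ∎

The bound of [3] on the length of products also follows. We use the semi-automaton of [1], [3], but the pair condition makes the extraction of in-trees unnecessary.

**Theorem 4.** *Suppose that every synchronizing semi-automaton on $n$ states has a positive-column product of length at most $c(n)$. Then so does every finite column-primitive set $M\subset\mathcal R_n$. One may take $c(n)=(n^3-n)/6$, and $c(n)=(n-1)^2$ if Conjecture 1 is true.*

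*Proof.* Say that $A$ *dominates* $B$ if $B_{ij}>0$ implies $A_{ij}>0$. Let $M'$ be the semi-automaton formed by all stochastic $\{0,1\}$-matrices that are dominated by a member of $M$.

Consider an edge $(i,j)\to(k,l)$ of $\mathcal F(M)$ with $i\ne j$, given by $A\in M$. Select the entries $(i,k)$ and $(j,l)$ of $A$, and one positive entry in each other row. Setting the selected entries to one and the rest to zero gives a member of $M'$. The edge thus belongs to $\mathcal F(M')$.

By Theorem 3, $M$ satisfies the pair condition. A path stopped at its first diagonal node uses only edges of the kind just considered, so $M'$ satisfies the pair condition too. Hence $M'$ is synchronizing and has a positive-column product of length at most $c(n)$. Replacing each factor by a member of $M$ that dominates it keeps the column positive. The two values of $c(n)$ come from Theorem 1 and Conjecture 1. ∎

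## V. Concluding Remarks

We have derived the polynomial-time decidability of Problem 1 from Inequality (2). One cycle of implications gives the criterion on pairs, its equivalence with column-primitivity, and the statement on random switching. Applied to $\{0,1\}$-matrices, it also recovers the pair criterion for synchronizing automata, which [3] takes as an input.

The argument shows that almost every switching sequence succeeds as soon as one does, but it does not produce a shortest positive-column product. Finding one is NP-hard even for matrices with positive diagonals. This is a separate result of [3], which we have not revisited.
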